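# EXACT INFERENCE FASTER THAN ENUMERATION IN NETWORKS OF LINEAR TOTAL TENSOR RANK

Claude

*Autonomous unpublished manuscript*

Tensor rank-one decomposition of probability tables makes inference efficient when the transformed graph has small treewidth. We prove that low rank gives an exponential saving on every graph. Suppose that a Bayesian network has $n$ unobserved binary variables and that its tables are given by rational rank-one decompositions of total length at most $cn$. Then posterior marginals can be computed exactly and deterministically in time $2^{(1-\varepsilon)n}$, up to a polynomial factor, with $\varepsilon=\Omega(c^{-35})$. Under the Strong Exponential Time Hypothesis, no positive $\varepsilon$ works for all $c$. As a consequence, Quickscore can be improved exponentially whenever the number of diseases is linear in the number of positive findings. These savings are asymptotic and very small. For decoders we obtain a large one. Given rational likelihoods, a randomized algorithm computes the exact symbol posteriors of any binary linear code of length $n$ in time $(5/4)^{n+o(n)}$, again up to a polynomial factor. The classical worst-case bound is $2^{n/2}$.

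Keywords: graphical probabilistic models, probabilistic inference, tensor rank, exponential algorithms, decoding

AMS Subject Classification: 68T37, 15A69, 68Q25, 94B35

## 1. INTRODUCTION

Exact inference in a Bayesian network is usually performed in a junction tree [14], and its cost is decided by the graph. Savicky and Vomlel [20], building on [8], showed how to improve the graph using the algebraic structure of the conditional probability tables (CPTs). A CPT of low tensor rank is replaced by one auxiliary variable, so that its parents need not be joined. They found short decompositions for maximum, minimum, addition, parity and the noisy versions of these functions. They also conjectured that the method would considerably accelerate exact inference in decoders.

The gain, however, still depends on the graph. If many observed variables depend on many common causes, the transformed graph is dense, and its junction tree is no smaller than the list of all configurations of the causes. This leaves a basic question: *does low rank by itself make exact inference easier than enumeration?* We show that it does as long as the ranks add up to a linear function of the number of unobserved variables. Under a standard hypothesis, the linear bound cannot be relaxed.

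Let variables $X_1,\dots,X_n$ take values in finite sets $\mathcal X_1,\dots,\mathcal X_n$, and let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$.

**Definition 1. Decomposed model.** A *decomposed model* is a list of tables $\psi_1,\dots,\psi_M$ on $\mathcal X$, each given by a rank-one decomposition
$$\psi_j(x)=\sum_{b=1}^{r_j}\prod_{i=1}^n\varphi_{j,i,b}(x_i)\tag{1}$$
with rational vectors $\varphi_{j,i,b}$. Its *total length* $R$ is the sum of those $r_j$ that are at least two. Its *partition function* is
$$Z=\sum_{x\in\mathcal X}\prod_{j=1}^M\psi_j(x).$$

In a Bayesian network, the $X_i$ are the unobserved variables and the $\psi_j$ are the CPTs with the evidence $e$ substituted. Then $Z=P(e)$. Adding an indicator table, which has length one, gives $P(X_i=x_i,e)$. Every posterior marginal is thus a ratio of two partition functions.

We write $L$ for the number of bits of the input, in which all vectors are listed explicitly. Time is measured on a random access machine with logarithmic cost, so long numbers are paid for. The symbol $\log$ is the binary logarithm and $\ln$ is the principal natural logarithm.

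**Example 1.** A two-layer noisy-or network has $n$ independent binary diseases. A positive finding $j$ contributes the table
$$\psi_j(x)=1-q_{0j}\prod_{i=1}^n q_{ij}^{x_i}$$
of length two. Priors and negative findings contribute tables of length one. With $k$ positive findings we have $R=2k$, however many links the network has.

Section 2 states the main theorem and its consequences and discusses earlier work. Section 3 contains the proof, which rests on a subquadratic algorithm for the inner product of two decomposed tensors. Section 4 treats decoders.

## 2. TOTAL LENGTH AND PROBABILISTIC INFERENCE

Consider Example 1 with all links present, and ignore polynomial factors. Enumeration of the diseases costs $2^n$. Quickscore [11] enumerates the subsets of positive findings and costs $2^k$. After the rank-one decomposition, the graph contains the complete bipartite graph $K_{n,k}$, so every junction tree has a table with at least $2^{\min(n,k)}$ entries. For $n=k$, all three methods cost $2^n$.

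In a general decomposed model, let $\mathcal B=\{1,\dots,r_1\}\times\dots\times\{1,\dots,r_M\}$ be the set of configurations of the auxiliary variables. One can always enumerate $\mathcal X$ or $\mathcal B$. The main theorem improves on both.

**Theorem 1.** There are an absolute constant $\kappa>0$ and a deterministic algorithm that computes the partition function of a decomposed model exactly, within the following bounds. Let $c\ge2$ and $\varepsilon=\kappa c^{-35}$.

(a) If $R\le c\log|\mathcal X|$, the time is $|\mathcal X|^{1-\varepsilon}L^{O(1)}$.

(b) If $\sum_i|\mathcal X_i|\le c\log|\mathcal B|$, the time is $|\mathcal B|^{1-\varepsilon}L^{O(1)}$.

Every variable may occur in every table. The entries may be negative, zero or arbitrarily small, and nothing is assumed about the probability of the evidence.

**Corollary 1.** Fix $c$ and $r$. Consider Bayesian networks with $n$ unobserved variables, each with at least two states, and at most $cn$ observed variables. Suppose that each CPT is given by a rational decomposition of length at most $r$. Then $P(e)$ and, if $P(e)>0$, all posterior marginals can be computed exactly in time $|\mathcal X|^{1-\varepsilon}L^{O(1)}$, where $\varepsilon=\varepsilon(c,r)>0$.

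P r o o f. We have $R\le r(c+1)n\le r(c+1)\log|\mathcal X|$. □

By [20, Theorems 1, 2, 5 and 6], this covers any mixture of noisy-or, noisy-and, noisy-xor, noisy-max and noisy-min tables with rational parameters and boundedly many states. Theorem 1 also permits a bounded number of addition or threshold tables whose sums have range $O(n)$, by [20, Theorem 3].

**Corollary 2.** Consider a two-layer noisy-or network with rational parameters, $n$ diseases, $k$ positive findings and any number of negative findings. If $\max(n,k)\le c\min(n,k)$, exact inference takes time $2^{(1-\varepsilon)\min(n,k)}L^{O(1)}$ with $\varepsilon=\Omega(c^{-35})$.

P r o o f. Use part (a) if $n\le k$ and part (b) otherwise. □

The Strong Exponential Time Hypothesis (SETH) states that no single $\delta>0$ allows $k$-SAT on $n$ variables to be solved in time $O(2^{(1-\delta)n})$ for every $k$. The following standard argument shows that the hypothesis of Theorem 1 is needed.

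**Theorem 2.** Assume SETH. For every $\varepsilon>0$ there is a $c$ such that $P(e)$ cannot be computed in time $2^{(1-\varepsilon)n}L^{O(1)}$ for networks with $n$ unobserved binary variables, at most $cn$ observed variables, and decompositions of length at most two.

P r o o f. The sparsification lemma [13] rewrites a $k$-CNF formula, in time $2^{\varepsilon n/2}n^{O(1)}$, as a disjunction of at most $2^{\varepsilon n/2}$ formulas with at most $c(k,\varepsilon)n$ clauses each. For each of them, take $n$ uniformly distributed roots and one child per clause, observed to be true. The table of a clause is one minus a product of indicators, and $P(e)>0$ exactly when the formula is satisfiable. An algorithm for every $c$ would solve $k$-SAT in time $2^{(1-\varepsilon/2)n}n^{O(1)}$ for every $k$. □

We now turn to earlier work. Special cases of Theorem 1 are known. When the tables are clauses, Chan and Williams [5] count the solutions with the better saving $\varepsilon=\Omega(1/\log c)$. Alman and Williams [1] handle functions of Hamming distances by estimating a count from a sample and interpolating exactly near the estimate. We use this idea in Sections 3.4 and 3.5. These methods need factors with few possible values, whereas one noisy-or table can take exponentially many.

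The closest results for arbitrary numerical values concern the permanent. Björklund and Williams [4] accelerated Ryser's formula over small rings by listing its exceptional terms, and Li [17] obtained time $2^{n-\Omega(\sqrt n)}$ over the integers. Curticapean [7] recently reached $(2-\varepsilon)^n$ ring operations. The base was lowered to $1.9845$ in [22], and Hamiltonian cycles and general matchings were treated in [23]. These are results about particular polynomials. Our method also gives $(2-\varepsilon)^n$ for integer permanents, but we claim no novelty for that case. We know of no earlier exponential saving for arbitrary products of low-rank tables.

We also borrow the reduction modulo small primes from fast multipoint evaluation [16, 3], and the summation of a smooth kernel by truncated expansions from the multipole method [9]. The lifting of a finite field to roots of unity is classical. Here it serves to reduce an exact computation to one that needs only a linear number of bits of precision.

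## 3. THE INNER PRODUCT OF TWO DECOMPOSED TENSORS

Write $\langle u,v\rangle=\sum_iu_iv_i$, without conjugation. The quantity (2) below is the inner product of the tensors $\sum_a\otimes_ju_j(a)$ and $\sum_b\otimes_jv_j(b)$. Direct evaluation visits all pairs $(a,b)$.

**Theorem 3.** Let $c,N\ge2$, and let $A$ and $B$ be sets with at most $N$ elements. Let $u_j:A\to\mathbb Z^{r_j}$ and $v_j:B\to\mathbb Z^{r_j}$, $j=1,\dots,M$, have entries of at most $\ell$ bits, and let $\sum_jr_j\le c\log N$. Then
$$\sum_{a\in A}\sum_{b\in B}\prod_{j=1}^M\langle u_j(a),v_j(b)\rangle\tag{2}$$
can be computed deterministically in time $N^{2-\varepsilon}(c\,\ell\log N)^{O(1)}$, where $\varepsilon=\Omega(c^{-35})$.

P r o o f  o f  T h e o r e m  1. (a) If all tables have length one, the sum factorizes. Otherwise absorb the tables of length one into another table, and clear denominators. We may take $c$ to be the least admissible integer, so that $c=O(L)$.

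Let $d=\max_i|\mathcal X_i|\le L$ and $N=\lceil\sqrt{d|\mathcal X|}\,\rceil$. Split the variables into two groups whose sets of configurations $A$ and $B$ have at most $N$ elements. To do so, add variables to the first group until it has at least $\sqrt{|\mathcal X|/d}$ configurations.

By (1), $\psi_j(a,b)=\langle u_j(a),v_j(b)\rangle$. The entries of $u_j(a)$ and $v_j(b)$ are the partial products over the two groups, and they have $O(L)$ bits. Since $\sum_jr_j\le2c\log N$, Theorem 3 applies. Finally, $N^{2-\varepsilon}\le4d\,|\mathcal X|^{1-\varepsilon/2}$.

(b) Exchanging the summations gives
$$Z=\sum_{b\in\mathcal B}\ \prod_{i=1}^n\Big(\sum_{x_i\in\mathcal X_i}\prod_{j=1}^M\varphi_{j,i,b_j}(x_i)\Big).$$
This is a decomposed model on $\mathcal B$ whose $i$th table has length $|\mathcal X_i|$. Apply (a). □

The rest of this section proves Theorem 3. We first replace the exact problem by an approximate one with bounded entries, and move all factors close to one. Their product is then the exponential of a sum. For almost all pairs $(a,b)$, a few summands predict this sum, and near the prediction the exponential has a short decomposition. The remaining pairs are listed and treated one at a time.

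### 3.1. Lifting to roots of unity

Let $p$ be an odd prime, let $h=(p-1)/2$, and let $g$ generate $\mathbb F_p^*$. Every nonzero element of $\mathbb F_p$ is uniquely of the form $\pm g^k$ with $0\le k<h$. For a complex $\zeta$ with $\zeta^h=-1$, put
$$\tau_\zeta(\pm g^k)=\pm\zeta^k,\qquad\tau_\zeta(0)=0.$$
We apply $\tau_\zeta$ to vectors entrywise.

**Lemma 1.** Let $F$ be a polynomial with integer coefficients and let $y$ be a vector over $\mathbb F_p$. Suppose that each of the $h$ complex numbers $F(\tau_\zeta(y))$ is known with error at most $1/4$. Then $F(y)\in\mathbb F_p$ can be computed in time polynomial in $p$ and the length of these approximations.

P r o o f. Replace every entry $\pm g^k$ of $y$ by $\pm t^k$, and evaluate $F$ in the ring $\mathbb Z[t]/(t^h+1)$. The result is $\sum_{k<h}F_kt^k$ for some integers $F_k$. Substituting $t=\zeta$ gives $F(\tau_\zeta(y))$, and therefore
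$$F_k=\frac1h\sum_{\zeta^h=-1}\zeta^{-k}F(\tau_\zeta(y)).$$
The approximations give each $F_k$ with error at most $1/4$, so rounding recovers it. Since $g^h=-1$, the substitution $t=g$ is a homomorphism to $\mathbb F_p$. Hence $F(y)=\sum_kF_kg^k$. □

The integer (2) has $O(c\,\ell\log N)$ bits. By the Chinese remainder theorem, it is determined by its residues modulo the odd primes up to $O(c\,\ell\log N)$. Apply Lemma 1 to each of them, regarding (2) as a polynomial in the entries. *It remains to approximate (2) with error $1/4$ when all entries are complex numbers of modulus at most one*, available to any precision.

### 3.2. Factors close to one

Let $s$ be the least power of two such that $s\ge s_0$ and $s\ge100c\log s$. Here $s_0$ is an absolute constant, large enough for the estimates below. Thus $s=O(c\log c)$. We prove the theorem with $\varepsilon=s^{-34}$.

If $\log N<s^{34}$, then $N^\varepsilon<2$ and direct summation suffices. Otherwise choose a multiple $m$ of $s^{11}$ with
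$$\tfrac s2\log N\le m\le s\log N.$$
Then $m\ge s^{34}$ and $m\ge M$. The remaining parameters are
$$\theta=2^{-s^4},\qquad D=m/s^3,\qquad\Delta=m/s^{11},\qquad T=s^7.$$
Call a quantity *small* if it is at most $N^{1/100}$. Since $m/s\le\log N$, each quantity of the form $2^{O(m\log s/s^2)}$ that occurs below is small.

Let $G(a,b)$ be the product of the factors in (2) with $r_j>s$, and let $H$ be the product of these $r_j$. For such $j$ we have $\log r_j\le r_j(\log s)/s$, so $H$ is small. Multiplying out writes $G$ as a sum of $H$ terms, each a function of $a$ times a function of $b$. Also $|G|\le H$.

Pad the vectors of the other factors with zeros to length $s$. Add factors equal to one until there are exactly $m$ factors, and call them $z_1,\dots,z_m$. Extracting the top coefficient of a polynomial of degree $m$ gives
$$\prod_{j=1}^mz_j=\frac{(2s)^m}{m+1}\sum_{\lambda^{m+1}=1}\lambda^{-m}\prod_{j=1}^m\Big(1+\frac{\lambda z_j}{2s}\Big).$$
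Fix $\lambda$, absorb it into the vectors $u_j$, and put
$$w_j(a,b)=\frac{\langle u_j(a),v_j(b)\rangle}{2s},\qquad K(a,b)=\prod_{j=1}^m\big(1+w_j(a,b)\big).$$
Then $|w_j|\le1/2$. Since $(2s)^m2^{-sm/4}$ is much less than $1/4$, it suffices to compute
$$Y=\sum_{a,b}G(a,b)K(a,b)\quad\text{with error at most }2^{-sm/4}.\tag{3}$$

Replace every entry by a dyadic complex number with $O(sm)$ bits, of modulus at most one and within $2^{-sm}$ of the entry. The product $GK$ has degree at most $4m$ in the entries, and the moduli of its coefficients sum to at most $H(3/2)^m$. As $N^2H\le2^m$, the replacement changes $Y$ by at most $2^{-sm/2}$. From now on all arithmetic is exact.

### 3.3. A short expansion near a known logarithm

Put $S(w)=\sum_{j=1}^m\ln(1+w_j)$. For $\sigma\in\mathbb C$, let $\Phi_\sigma$ be the polynomial obtained from the power series
$$\sum_{i=0}^D\frac{(S(w)-\sigma)^i}{i!}$$
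by deleting the terms of total degree greater than $sm$. Let $\exp^*(\sigma)$ be a dyadic complex number within $2^{-sm}$ of $e^\sigma$.

**Lemma 2.** Every monomial of $\Phi_\sigma$ contains at most $D$ distinct variables. If $|w_j|\le1/2$ for all $j$ and $|S(w)-\sigma|\le5\theta m$, then
$$\Big|\prod_j(1+w_j)-\exp^*(\sigma)\,\Phi_\sigma(w)\Big|\le2^{-sm/3}.$$

P r o o f. Every monomial of $S$ contains just one variable, which gives the first claim.

We have $|S(w)|\le m\ln2$, and so $|\sigma|\le m$. Put $f(t)=\sum_{i\le D}(S(tw)-\sigma)^i/i!$. From $i!\ge(i/e)^i$ we get
$$|e^{S(w)-\sigma}-f(1)|\le\sum_{i>D}(5e\theta s^3)^i\le2^{-s^4D/2}=2^{-sm/2}.$$
The function $f$ is holomorphic for $|t|<2$. For $|t|\le3/2$ we have $|S(tw)|\le m\ln4$, and hence $|f(t)|\le e^{3m}$. The number $\Phi_\sigma(w)$ is the value at $t=1$ of the Taylor polynomial of $f$ of degree $sm$. Cauchy's estimate gives
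$$|f(1)-\Phi_\sigma(w)|\le2e^{3m}(2/3)^{sm}.$$
The total error is therefore at most
$$e^m\big(2^{-sm/2}+2e^{3m}(2/3)^{sm}\big)+2^{-sm}(e^{3m}+1)\le2^{-sm/3}.\qquad\square$$

### 3.4. Predicting the logarithm

Define the *label* of $u_j(a)$ or $v_j(b)$ by rounding all real and imaginary parts towards zero to multiples of $\theta$. The number of possible labels is at most
$$(2/\theta+1)^{2s}\le Q:=2^{3s^5}.$$
Replacing both vectors by their labels changes $w_j$ by at most $\sqrt2\,\theta$. It therefore changes $\ln(1+w_j)$ by less than $3\theta$. From the two labels alone we can thus compute a number $\Lambda_j(a,b)\in\theta\,\mathbb Z[\mathrm i]$ with
$$|\Lambda_j(a,b)-\ln(1+w_j(a,b))|\le5\theta.$$

The integers $(1+\operatorname{Re}\Lambda_j)/\theta$ and $(1+\operatorname{Im}\Lambda_j)/\theta$ lie in $[0,2/\theta)$. Together they have $E=2s^4+2$ binary digits, which we denote by $y_{j,1}(a,b),\dots,y_{j,E}(a,b)$. Define the vector of counts $C=C(a,b)$ by
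$$C_e=\sum_{j=1}^my_{j,e},\qquad e=1,\dots,E.$$
Then $\sum_j\Lambda_j=\sigma(C)$ for a fixed affine function $\sigma$, and
$$|S(w(a,b))-\sigma(C(a,b))|\le5\theta m.\tag{4}$$

Given a partition of $\{1,\dots,m\}$ into blocks $I_1,\dots,I_T$ of equal size, put $C_{e,t}=\sum_{j\in I_t}y_{j,e}$. Call the pair $(a,b)$ *exceptional* if
$$|C_{e,t}-C_{e,1}|>\Delta/T\quad\text{for some }e\text{ and }t.\tag{5}$$
Define the *prediction* $\widehat C$ by $\widehat C_e=TC_{e,1}$. If the pair is not exceptional, then $|C_e-\widehat C_e|\le\Delta$ for all $e$.

**Lemma 3.** A partition, together with the list of all its exceptional pairs, can be found deterministically in time
$$\big(N^{1.1}+N^22^{-m/(2s^{29})}\big)\,m^{O(1)}.$$

P r o o f. Arrange the indices in an array with $m/T$ rows and $T$ columns. Rotate each row cyclically, and take the columns as the blocks. The number of choices is $T^{m/T}$, which is small.

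Choose the rotations independently and uniformly, and fix $a,b,e,t$. Then $C_{e,t}-C_{e,1}$ is a sum of $m/T$ independent variables with values in $[-1,1]$ and mean zero. By Hoeffding's inequality [12], its modulus exceeds $\Delta/T$ with probability at most
$$2\exp\Big(-\frac{\Delta^2}{2mT}\Big)=2\exp\Big(-\frac m{2s^{29}}\Big).$$
Hence, for some choice of rotations, at most $2ETN^22^{-m/(2s^{29})}$ quadruples $(a,b,e,t)$ satisfy the inequality in (5).

For a given choice and a given $t$, sort $A$ and $B$ into classes according to their labels on $I_1\cup I_t$. The number of pairs of classes is at most $Q^{4m/T}=2^{12m/s^2}$, which is small. The inequality in (5) depends only on $e$ and the pair of classes. So the quadruples can be counted from the sizes of the classes in time $Nm^{O(1)}$.

Try all choices and keep the one with the fewest quadruples. For that choice, list the pairs in the offending pairs of classes and remove duplicates. □

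### 3.5. The summation

Fix the partition from Lemma 3. Sort $A$ and $B$ by their labels on $I_1$. This divides $A\times B$ into at most $Q^{2m/T}$ rectangles, a small number, and the prediction $\widehat C$ is constant on each of them.

On one rectangle, let $\Omega$ be the set of $k\in\mathbb Z^E$ with $|k_e-\widehat C_e|\le\Delta$ for all $e$. For $k\in\Omega$ define the Lagrange polynomial
$$P_k(C)=\prod_{e=1}^E\ \prod_{\substack{|i-\widehat C_e|\le\Delta\\ i\ne k_e}}\frac{C_e-i}{k_e-i},$$
where $i$ runs through integers. Put
$$\Psi(a,b)=\sum_{k\in\Omega}P_k(C(a,b))\,\exp^*(\sigma(k))\,\Phi_{\sigma(k)}(w(a,b)).\tag{6}$$
If $(a,b)$ is not exceptional, then $C(a,b)\in\Omega$, and only the term $k=C(a,b)$ is nonzero. By (4) and Lemma 2,
$$|K(a,b)-\Psi(a,b)|\le2^{-sm/3}\quad\text{for every pair that is not exceptional.}\tag{7}$$
Since $E\le3s^4$ and $m\ge s^{34}$, we also have
$$|\Omega|\le m^E\le2^{m/(4s^{29})}.\tag{8}$$

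**Lemma 4.** The sum $\sum_{a,b}G(a,b)\Psi(a,b)$ over all pairs can be computed exactly in time $N^{1.1}m^{O(1)}$.

P r o o f. On each rectangle we write $G\Psi$ as a sum of *separated* terms, that is, terms of the form $\alpha(a)\beta(b)$. Five numbers have to be multiplied, and each is small.

1. The function $G$ is a sum of $H$ separated terms.
2. The sum (6) has $|\Omega|$ terms.
3. As a polynomial in the $mE$ bits $y_{j,e}$, each $P_k$ has degree $D'=2\Delta E\le6m/s^7$. Its number of monomials is at most $\binom{mE+D'}{D'}=2^{O(m\log s/s^7)}$.
4. Such a monomial depends on the labels of $a$ and $b$ at no more than $D'$ indices $j$. Distinguishing the possible labels of $a$ at these indices writes it as a sum of at most $Q^{D'}\le2^{18m/s^2}$ separated terms.
5. Substitute $w_j=\frac1{2s}\sum_{i=1}^su_{j,i}(a)v_{j,i}(b)$ into $\Phi_{\sigma(k)}$. The result is a polynomial in the products $u_{j,i}(a)v_{j,i}(b)$, and each of its monomials is separated. A monomial has degree at most $sm$ and involves at most $D$ indices $j$. Their number is at most
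$$\binom mD\binom{sm+sD}{sD}\le(es^3)^{m/s^3}\big(e(s^3+1)\big)^{m/s^2}=2^{O(m\log s/s^2)}.$$

Thus there are at most $N^{5/100}$ terms per rectangle. The expansions in items 3 and 5 are found by repeated polynomial multiplication, discarding degrees above $sm$ in item 5. The intermediate polynomials obey the same bounds.

The sum of a separated term over a rectangle $A'\times B'$ is
$$\Big(\sum_{a\in A'}\alpha(a)\Big)\Big(\sum_{b\in B'}\beta(b)\Big),$$
which takes $Nm^{O(1)}$ operations.

All numbers have $m^{O(1)}$ bits. Indeed, their moduli are at most $2^{m^{O(1)}}$, and the terms have the common denominator $((2\Delta)!)^E\,D!\,((sm)!)^D$ times a power of two with $m^{O(1)}$ bits. □

P r o o f  o f  T h e o r e m  3. Compute
$$\sum_{a,b}G\Psi\ +\sum_{(a,b)\text{ exceptional}}G\,(K-\Psi).$$
The exceptional pairs contribute exactly $GK$. By (7), the result differs from $Y$ by at most $N^2H2^{-sm/3}$, which is sufficient for (3).

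The first sum is provided by Lemma 4. For a single pair, $G$, $K$ and each term of (6) can be evaluated in time $m^{O(1)}$. For $\Phi_\sigma$ this is done with truncated power series in the single variable $t$, as in the proof of Lemma 2. By Lemma 3 and (8), the total time is
$$\big(N^{1.1}+N^22^{-m/(4s^{29})}\big)m^{O(1)}.$$
Since $m\ge\frac s2\log N$, this is at most $N^{2-s^{-34}}m^{O(1)}$. The computation is repeated for each $p$, $\zeta$ and $\lambda$, that is, $(c\,\ell\log N)^{O(1)}$ times. □

**Remark.** The proof uses the rank of the tables across only one balanced split of the variables. A linear form is $u(a)+v(b)$ across any split, and so has rank two there. Applied to Ryser's formula, Theorem 3 gives the bound for integer permanents mentioned in Section 2.

## 4. DECODERS FOR NOISY CHANNELS

Let $\mathcal C\subseteq\mathbb F_2^n$ be a linear code of dimension $k$, given by a generator matrix. Let $w_i(0)$ and $w_i(1)$ be the likelihoods of the $i$th symbol on a memoryless channel. Every symbol posterior is a ratio of two sums of the form
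$$Z_{\mathcal C}(w)=\sum_{x\in\mathcal C}\prod_{i=1}^nw_i(x_i).$$
Trellis decoding [2, 21] and decoding through the dual code [10] compute such sums in $2^{\min(k,n-k)}n^{O(1)}$ operations. Methods based on width [15, 6] do better on codes with a suitable structure. Our bounds hold for all codes.

**Corollary 3.** If $\delta n\le k\le(1-\delta)n$ and the weights are rational, then $Z_{\mathcal C}(w)$ can be computed deterministically in time $2^{(1-\varepsilon)\min(k,n-k)}L^{O(1)}$, where $\varepsilon=\Omega(\delta^{35})$.

P r o o f. Take the $k$ message bits as variables. Each factor is a function of a parity of these bits, so it has a decomposition of length two [20, Theorem 5]. Theorem 1(a) applies with $c=2/\delta$. If $k>n/2$, first pass to the dual code using
$$Z_{\mathcal C}(w)=2^{k-n}\sum_{x\in\mathcal C^\perp}\prod_i\big(w_i(0)+(-1)^{x_i}w_i(1)\big).\qquad\square$$

At rates near $1/2$, where the classical bound is worst, much more is true. Put
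$$\mu(\rho)=\binom n{\lfloor\rho/2\rfloor}2^{-\rho}.$$
Then $\mu(\rho)\le\sum_j\binom nj4^{-j}=(5/4)^n$ for $0\le\rho\le n$.

**Theorem 4.** There is a randomized algorithm that, for every binary linear code and all rational weights, returns the exact value of $Z_{\mathcal C}(w)$ with probability at least $2/3$ in time
$$\max\{\mu(k),\mu(n-k)\}\,2^{o(n)}L^{O(1)}\le(5/4)^{n+o(n)}L^{O(1)}.$$
For $k=n/2$ the time is $2^{0.3113n+o(n)}L^{O(1)}$.

The proof combines Lemma 1 with two classical ideas. A weight distribution can be recovered from a part of it by the MacWilliams identities [18], and light words can be found by Prange's information sets [19]. The expansion around inputs with few distinct values has a $p$-adic counterpart in [3].

Partition the positions into groups of sizes $n_1,\dots,n_q$. Let a word $x$ have $j_l$ ones in group $l$. Define its *monomial* and its *depth* by
$$\operatorname{mon}(x)=\prod_l\xi_l^{\,n_l-j_l}\eta_l^{\,j_l},\qquad\operatorname{depth}(x)=\sum_l\min(j_l,n_l-j_l).$$
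The depth is the distance to the nearest word that is constant on every group. It depends only on the monomial. For a polynomial $W$, let $\widehat W$ be the result of substituting $(\xi_l+\eta_l,\xi_l-\eta_l)$ for every pair $(\xi_l,\eta_l)$.

**Lemma 5.** Let $W$ be homogeneous of degree $n_l$ in $(\xi_l,\eta_l)$ for each $l$. Then $W$ is determined by its coefficients of depth at most $(n-k)/2$ together with the coefficients of $\widehat W$ of depth at most $k/2$.

P r o o f. Suppose that all these coefficients vanish. We show that $W=0$.

In the space of forms of degree $n_l$ in $\xi,\eta$, consider two chains of subspaces: the multiples of $(\xi\eta)^a$ for $a\ge0$, and the multiples of $(\xi^2-\eta^2)^b$ for $b\ge0$. Any two chains in a finite-dimensional space have a common adapted basis, meaning that each subspace in either chain is spanned by a subset of the basis. For a basis element $f$, let $a(f)$ and $b(f)$ be the largest exponents for which it lies in the respective subspaces. The two quadratics are coprime, so $a(f)+b(f)\le n_l/2$.

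Expand $W$ in the products $f_1\cdots f_q$ of these bases. The multiples of $(\xi\eta)^a$ are spanned by the monomials with $\min(j,n_l-j)\ge a$. So the assumption on $W$ says that only products with $\sum_la(f_l)>(n-k)/2$ occur. The substitution takes $\xi^2-\eta^2$ to $4\xi\eta$. So the assumption on $\widehat W$ says that only products with $\sum_lb(f_l)>k/2$ occur. No product satisfies both inequalities. □

**Lemma 6.** Let $\mathcal D$ be a code of length $n$ and dimension $n-\rho$, and let $\alpha\in\mathbb F_2^n$ be uniformly random. For any $\nu\ge1$, the words of weight at most $\rho/2$ in $\mathcal D+\alpha$ can be listed in expected time $\mu(\rho)(n\nu)^{O(1)}$, with failure probability at most $2^{-\nu}$.

P r o o f. Choose a random set $I$ of $\rho$ positions. By Gaussian elimination, list all words of $\mathcal D+\alpha$ that vanish outside $I$. Each of the $2^\rho$ candidates lies in the coset with probability $2^{-\rho}$. The expected length of the list is therefore one, whatever the code is.

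A fixed word of weight at most $\rho/2$ vanishes outside $I$ with probability at least
$$\binom\rho{\lfloor\rho/2\rfloor}\Big/\binom n{\lfloor\rho/2\rfloor}\ge\frac1{(n+1)\mu(\rho)}.$$
Repeat $\lceil(n+\nu)(n+1)\mu(\rho)\rceil$ times, and apply a union bound over the words. Discard heavier words and duplicates. □

P r o o f  o f  T h e o r e m  4. We may assume that $n$ is large.

*Random weights.* Clear denominators. It suffices to compute $Z_{\mathcal C}(w)$ modulo the primes $p$ with $n+1<p\le O(L)$. Choose $w'\in\mathbb F_p^{2n}$ uniformly. The polynomial $t\mapsto Z_{\mathcal C}(w+tw')$ has degree at most $n$, so its values at $t=1,\dots,n+1$ give its value at zero. At each of these points the weights are uniformly distributed.

By Lemma 1, it remains to approximate $Z_{\mathcal C}(\omega)$ with error $1/4$, where $\omega=\tau_\zeta(y)$ and $y\in\mathbb F_p^{2n}$ is uniform.

*Few types.* Let $\delta=1/\lceil n^{1/5}\rceil$. Round each value of $\tau_\zeta$ to a point of $\delta\,\mathbb Z[\mathrm i]$ of modulus at most one and at distance at most $3\delta$. Do this so that opposite values have opposite roundings. Write $\omega_i=\bar\omega_i+d_i$, where $\bar\omega_i$ is the rounded pair.

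By multilinearity, $Z_{\mathcal C}(\omega)=\sum_JZ_J$. Here $J$ runs through the sets of positions, and $Z_J$ uses the weights $d_i$ on $J$ and $\bar\omega_i$ elsewhere. The terms with $|J|\ge20n/\log n$ have total modulus at most
$$4^n(3\delta)^{20n/\log n}=2^{-2n+o(n)}.$$
Discard them. There remain $2^{o(n)}$ sets $J$.

The pairs $\bar\omega_i$ are independent, and their distribution is invariant under the eight signed permutations of two coordinates. Call the orbit of $\bar\omega_i$ the *type* of $i$. There are $O(n^{4/5})$ types. Fix a representative $\pi$ of each orbit. Choose uniformly among the signed permutations that take $\pi$ to $\bar\omega_i$, and write the chosen one as
$$\bar\omega_i(b)=\pm(-1)^{\beta_i(b\oplus\alpha_i)}\,\pi(b\oplus\alpha_i),\qquad b\in\{0,1\}.\tag{9}$$
Conditionally on the types, these signed permutations are independent and uniform. In particular, $\alpha,\beta\in\mathbb F_2^n$ are uniform.

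*One term.* Fix $J$. Group the positions outside $J$ by type, and make each position in $J$ a group of its own. There are $q=o(n)$ groups, and the number of possible monomials is at most $(n+1)^{O(n^{4/5})}2^{|J|}=2^{o(n)}$. Define
$$W=\sum_{x\in\mathcal C+\alpha}(-1)^{\langle\beta,x\rangle}\operatorname{mon}(x).$$
By (9), $Z_J$ is a value of $W$, up to a known sign. For the group of a type, substitute its representative. For a position $i\in J$, substitute the preimage of $d_i$ under the signed permutation chosen at $i$. Expanding $\widehat W$ and summing the characters over $\mathcal C$ gives the MacWilliams identity
$$\widehat W=2^k\sum_{x\in\mathcal C^\perp+\beta}(-1)^{\langle\alpha,\,x+\beta\rangle}\operatorname{mon}(x).$$

The coefficients required by Lemma 5 are therefore obtained from two lists:

- the words of depth at most $(n-k)/2$ in $\mathcal C+\alpha$;
- the words of depth at most $k/2$ in $\mathcal C^\perp+\beta$.

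Each list is the union of the intersections of the coset with $2^q$ Hamming balls. Their centres are the words constant on the groups, which depend only on the types and on $J$. Translating by a centre leaves the coset uniformly random. So Lemma 6 produces both lists in expected time $\max\{\mu(k),\mu(n-k)\}2^{o(n)}\nu^{O(1)}$.

By Lemma 5, $W$ is the unique solution of an integer linear system of size $2^{o(n)}$ whose entries have $O(n)$ bits. Solve it exactly, and evaluate $Z_J$ with $n^{O(1)}$ bits of precision.

*Total cost.* Lemma 6 is used $2^{o(n)}L^{O(1)}$ times. With $\nu=O(L)$, the probability that any list is incomplete is below $1/10$. Stopping at ten times the bound on the expected running time adds at most $1/10$ to the probability of failure. Finally, $\mu(n/2)\le2^{0.3113n}$ by the entropy bound on binomial coefficients. □

**Remark.** For a random code of rate $1/2$, this is exponentially less than the number of states in any tree realization with the symbols at the leaves of a cubic tree. A random binary matrix falls short of full rank by at least $t$ with probability $O(2^{-t^2})$. So with high probability, every set $I$ of columns of the generator matrix has rank at least $\min(|I|,n/2)-2\sqrt n$. Some edge of the tree splits the positions into sets $I$ and $I'$ of size at least $n/3$ each. The state space on that edge has dimension at least $\operatorname{rank}(I)+\operatorname{rank}(I')-k\ge n/3-4\sqrt n$; see [15].

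## 5. CONCLUSIONS

Low tensor rank can be exploited without any help from the graph. For rational decompositions of linear total length, exact inference is exponentially faster than enumeration. Under SETH, the saving must vanish as the constant in the linear bound grows. For decoders, the results confirm an asymptotic form of the conjecture in [20]: there is an exponential saving at every fixed rate between zero and one, and with randomization the worst-case base falls from $\sqrt2$ to $5/4$.

The algorithms are not practical as they stand. They use exponential memory, and both the constants in Theorem 1 and the $o(n)$ term in Theorem 4 are very unfavourable. The decompositions must be supplied with the input. Both algorithms also rely on the digits of the input, so they do not yield arithmetic circuits. It remains open whether circuits of similar size exist, and whether $\varepsilon=\Omega(1/\log c)$, which is known for clauses, can be attained for all tables of bounded rank.
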